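# Finite-Size Scaling of the Variance Convergence Threshold in Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The variances of Gaussian belief propagation (BP) converge when the correlation strength is below a threshold determined by a semi-definite program. This paper asks how the threshold depends on the size and shape of a lattice network. The couplings are assumed to have finite range, translation-invariant magnitudes, arbitrary signs, and at least four neighbors per interior node. For a strictly star-shaped region of size $L$, the threshold is proved to exceed that of the infinite lattice by an amount of order $L^{-4}$, and the exact coefficient is identified through the equation $\Delta u=u^2+\lambda$. In dimensions $n\le3$, the asymptotic formula holds uniformly over all finite node sets whose inradius $R$ tends to infinity. The shift then has order $R^{-4}$, and an ellipsoid asymptotically has the lowest threshold among networks with a given number of nodes. Dimension four is critical: the smallest possible shift has order $R^{-4}/\log R$ for $n=4$ and $R^{-n}$ for $n\ge5$.**

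***Index Terms*—Convergence, finite-size scaling, Gaussian belief propagation, lattice model, semi-definite programming, universal cover.**

## I. Introduction

Gaussian models of images, sampled fields and channels with memory often have a precision matrix that repeats one local pattern over a finite part of a lattice. Gaussian BP estimates their marginals by exchanging local messages [1]. On such loopy graphs, however, the variance estimates converge only if the couplings are weak enough.

For a given matrix, the convergence condition is well understood. Malioutov, Johnson and Willsky [2] expressed it, apart from a borderline case, through the spectral radius of the infinite computation tree. Su and Wu [3] obtained a necessary and sufficient condition in the form of a semi-definite program (SDP), and used it to locate the critical correlation strength in an example. The same spectral radius is given by a min–max formula of Garza-Vargas and Kulkarni [4], which builds on Lehner [5]. Watanabe [6] recently described the algebraic curve and the positive solutions of the fixed-point equations. These results treat one graph at a time. They do not say how the threshold changes when a network is enlarged, reshaped or punctured. The explicit lower bounds on the spectral radius in [7], [8] lead only to a shift of at most $O(L^{-2})$ for a box of side $L$, which is also the order suggested by a Dirichlet eigenvalue.

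In this paper, the true order is shown to be $L^{-4}$. By constructing matching primal and dual solutions of the SDP of [3], the exact coefficient is derived for strictly star-shaped regions in every dimension (Theorem 1). For arbitrary finite networks of large inradius, sharp bounds are given in terms of the inradius, with a change of behavior in dimension four (Theorem 2). In dimensions up to three, the exact asymptotics are obtained with no assumption on the shape (Theorem 3), and the asymptotically worst network of a given size is identified (Theorem 4). All results concern the variances of the lattice models defined in Section II.

Section III constructs certificates of convergence and divergence. Large regions are treated in Section IV and arbitrary networks in Section V. Section VI relates the results to earlier work, Section VII gives examples, and Section VIII concludes.

Throughout, $c$, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and depend only on the coupling pattern. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed ball. For a kernel $\eta$, we write $\eta_r=r^{-n}\eta(\cdot/r)$. The standard mollifier is the probability density proportional to $\exp\{-1/(1-|x|^2)\}$ on the unit ball. Measures denoted by $\mu$ are compactly supported probability measures on $\mathbb R^n$.

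## II. Gaussian Belief Propagation on Lattices

### A. Convergence Threshold

Fix a finite set $\mathcal K=-\mathcal K\subset\mathbb Z^n\setminus\{0\}$ that generates $\mathbb Z^n$ and has at least four elements, and fix weights $\theta_k=\theta_{-k}>0$ for $k\in\mathcal K$. A network is a finite nonempty set $\mathcal V\subset\mathbb Z^n$, in which $i$ and $j$ are neighbors if $i-j\in\mathcal K$. Its precision matrix is
$$\mathbf P=\mathbf I+\zeta\boldsymbol\Theta,$$
where $\zeta>0$ is the correlation strength. The symmetric matrix $\boldsymbol\Theta$ has entries $\pm\theta_{i-j}$ between neighbors, with arbitrary signs, and zeros elsewhere. With $\mathcal N(i)$ denoting the neighbors of $i$, BP computes
$$v_{i\to j}(t+1)=-\frac{p_{ij}^2}{p_{ii}+\sum_{l\in\mathcal N(i)\setminus j}v_{l\to i}(t)},\qquad \sigma_i^2(t)=\frac1{p_{ii}+\sum_{l\in\mathcal N(i)}v_{l\to i}(t)}.$$

*Definition 1:* A vector $(\lambda_i)_{i\in\mathcal V}$ is *feasible* if there are numbers $a_{ij}>0$, one for each ordered pair of neighbors, such that
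$$\frac{\theta_{i-j}^2}{a_{ij}}+\sum_{l\in\mathcal N(i)\setminus j}a_{li}\le\lambda_i,\qquad \sum_{l\in\mathcal N(i)}a_{li}<\lambda_i. \tag{1}$$
The infimum of the feasible constant vectors is denoted by $\rho(\mathcal V)$.

With $w_{ij}=-a_{ij}$, the constraints (1) define the set $\mathcal S$ of [3] for the matrix $\operatorname{diag}(\lambda_i)+\boldsymbol\Theta$. By [3, Theorem 4], applied to each connected component, the variances of a model with $\mathbf P\succ0$ converge from nonnegative initializations if and only if the constant $1/\zeta$ is feasible. This holds under both synchronous and totally asynchronous schedulings. The threshold is therefore
$$\zeta_c(\mathcal V)=1/\rho(\mathcal V).$$
The quantity $\rho(\mathcal V)$ does not depend on the signs, and our proofs do not use $\mathbf P\succ0$. Section VII gives models that remain positive definite beyond $\zeta_c$.

Three facts follow directly from (1). The feasible vectors form a convex set, increasing a feasible vector keeps it feasible, and $\rho(\mathcal V)$ is nondecreasing in $\mathcal V$.

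### B. Constants of the Infinite Lattice

Consider
$$H(\tau)=\tau+\frac12\sum_{k\in\mathcal K}\left(\sqrt{\tau^2+4\theta_k^2}-\tau\right).$$
This function is strictly convex, with $H'(0)=1-|\mathcal K|/2<0$ and $H'(\infty)=1$. Let $\tau_*>0$ be its minimizer, and define
$$\rho_*=H(\tau_*),\qquad \operatorname{gap}(\mathcal V)=\rho_*-\rho(\mathcal V).$$
Theorem 1 will confirm that $1/\rho_*$ is the limiting threshold of large boxes. With $s_k=\sqrt{\tau_*^2+4\theta_k^2}$, put
$$\kappa_k=\frac{\theta_k^2}{\tau_*s_k},\qquad b=\sum_k\frac{\theta_k^2}{s_k^3}=\frac{H''(\tau_*)}2,\qquad \mathbf A=\frac12\sum_k\kappa_k\,kk^T\succ0. \tag{2}$$
The proofs also use
$$\bar a_k=\frac{s_k-\tau_*}2,\qquad\gamma_k=\frac{\bar a_k^2}{\theta_k^2},\qquad q_k=\frac{\bar a_k}{s_k},\qquad\omega_k=\frac{\theta_k^2}{b\,q_ks_k^3}.$$
Direct substitution gives
$$\frac{\bar a_k}{\gamma_k}=\bar a_k+\tau_*,\quad q_k=\frac{\gamma_k}{1+\gamma_k},\quad\kappa_k=\frac{\gamma_k}{1-\gamma_k^2},\quad\bar a_k(1+\gamma_k)=\frac{q_k}{b\,\omega_k}. \tag{3}$$
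Moreover, $\sum_kq_k=1$ because $H'(\tau_*)=0$, and $\sum_kq_k\omega_k=1$ by the definition of $b$.

Until Section VII, the lattice is replaced by $\Gamma=\mathbf A^{-1/2}\mathbb Z^n$, and $\mathcal K$, $\mathcal V$ denote their images. In these coordinates, the operator
$$\Delta_\Gamma u(i)=\sum_k\kappa_k\,\big(u(i+k)-u(i)\big)$$
differs from the Laplacian $\Delta u(i)$ by at most a constant times the fourth derivatives of $u$ near $i$.

## III. Analysis of the Feasibility Problem

### A. Certificates of Convergence

For a function $u$ on $\Gamma$, let $|u|_i$ be the maximum of $|u|$ on $\{i\}\cup(i+\mathcal K)$, and let $[u]_i=\max_k|u(i+k)-u(i)|$. The following lemma uses the parametrization by node variables found in [4], [9].

*Lemma 1:* If $|u|_i\le c$ for all $i\in\mathcal V$, then the following vector is feasible:
$$\lambda_i=\rho_*-\Delta_\Gamma u(i)+b\,u(i)^2+C\left(|u|_i[u]_i+|u|_i^3\right).$$

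*Proof:* Put $\tau_i=\tau_*+u(i)>0$. Let $f_{ij}>0$ solve $f_{ij}(1+f_{ij})=\theta_{i-j}^2/(\tau_i\tau_j)$, and take $a_{ij}=\tau_jf_{ij}$. Then $\theta_{i-j}^2/a_{ij}=\tau_i+a_{ji}$. Hence both constraints in (1) hold whenever
$$\lambda_i\ge\tau_i+\sum_{k\in\mathcal K}e_k(\tau_i,\tau_{i+k}),\qquad e_k(\tau,\tau')=\frac12\left(\sqrt{\tau^2+4\theta_k^2\tau/\tau'}-\tau\right).$$
If every $\tau_{i+k}$ is replaced by $\tau_i$, the right side becomes $H(\tau_i)=\rho_*+bu(i)^2+O(|u|_i^3)$. Since $\partial e_k/\partial\tau'=-\kappa_k$ at $(\tau_*,\tau_*)$, restoring the values $\tau_{i+k}$ adds $-\Delta_\Gamma u(i)+O(|u|_i[u]_i)$. ■

### B. Certificates of Divergence

Let $\mathcal V^\circ=\{i\in\mathcal V:i+\mathcal K\subset\mathcal V\}$.

*Lemma 2:* Let $m_{ij}\ge0$ be given for $j-i\in\mathcal K$, with $m_{ij}=0$ unless $i\in\mathcal V^\circ$. Put $M_i=\sum_jm_{ij}$. Then
$$\operatorname{gap}(\mathcal V)\sum_iM_i\le\sum_jE_j, \tag{4}$$
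where
$$E_j=\sum_{k\in\mathcal K}\bar a_k\left(\sqrt{M_j-m_{j,j-k}}-\sqrt{m_{j-k,j}/\gamma_k}\right)^2 .$$

*Proof:* Let the constant $\lambda$ be feasible. Multiplying the first constraint in (1) by $m_{ij}$ and summing gives
$$\lambda\sum_iM_i\ge\sum_{i,j}\left(\frac{m_{ij}\theta_{i-j}^2}{a_{ij}}+a_{ij}(M_j-m_{ji})\right)\ge2\sum_{i,j}\theta_{i-j}\sqrt{m_{ij}(M_j-m_{ji})}.$$
On the other hand, expand the squares in $\sum_jE_j$. By (3) and $\rho_*=\tau_*+\sum_k\bar a_k$, the result is $\rho_*\sum_iM_i$ minus the last expression above. Letting $\lambda\downarrow\rho(\mathcal V)$ gives (4). ■

Next, we choose multipliers for which $E_j$ involves only second differences. Given a positive function $\varphi$ and $j=i+k$, let
$$m_{ij}=\kappa_k\big(\varphi(j)-\gamma_k\varphi(i)\big)+\beta_k\Delta_\Gamma\varphi(i),\qquad\beta_k=q_k(1-\omega_k). \tag{5}$$
The first term is the edge-to-node substitution behind the Ihara–Bass formula, whose role in BP is developed in [10]. The second term is needed for the exact constant when the weights are unequal. From (3) and $\sum_k\beta_k=0$, we obtain $M_j=\varphi(j)+\Delta_\Gamma\varphi(j)$ and
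$$r_{ij}\triangleq M_j-m_{ji}-\frac{m_{ij}}{\gamma_k}=\omega_k\Delta_\Gamma\varphi(j)+\frac{\beta_k}{\gamma_k}\big(\Delta_\Gamma\varphi(j)-\Delta_\Gamma\varphi(i)\big). \tag{6}$$
Suppose that $|\varphi/\varphi(j)-1|\le\epsilon\le c$ within two steps of $j$. Then $m_{ij}$ and $m_{ji}$ both equal $q_k\varphi(j)(1+O(\epsilon))$, so they are positive. Expanding the square roots and using (3) gives
$$E_j=\frac{1+O(\epsilon)}{4b\,\varphi(j)}\sum_k\frac{q_k}{\omega_k}\,r_{j-k,j}^2. \tag{7}$$

## IV. Convergence Threshold of a Large Region

### A. The Shape Constant and Its Properties

For a nonempty bounded open set $\Omega\subset\mathbb R^n$, define
$$J(\mu)=\sup_{u\in C^\infty(\mathbb R^n)}\int(\Delta u-u^2)\,d\mu,\qquad\Lambda(\Omega)=\inf_{\operatorname{supp}\mu\subset\Omega}J(\mu). \tag{8}$$
This is a nonlinear analogue of the Donsker–Varadhan formula for a principal eigenvalue [11]. By P1) below, a smooth density $\varphi$ has
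$$J=\int\frac{(\Delta\varphi)^2}{4\varphi},$$
where the integral is taken over $\{\varphi>0\}$.

*Proposition 1:* The following properties hold.

P1) $J(\mu)$ is finite exactly when $\Delta\mu=h\mu$ with $h\in L^2(\mu)$, and then $J(\mu)=\frac14\int h^2d\mu$. If $\eta$ is a smooth probability density and $\Phi=\mu*\eta$, then $\int(\Delta\Phi)^2/(4\Phi)\le J(\mu)$.

P2) $\Lambda$ is positive, finite and nonincreasing in $\Omega$, and $\Lambda(L\Omega)=L^{-4}\Lambda(\Omega)$.

P3) Let $W$ be continuous on a compact set $X$. If $J(\mu)>\int Wd\mu$ for every $\mu$ supported in $X$, then some $u\in C^\infty(\mathbb R^n)$ satisfies $\Delta u-u^2>W$ on $X$.

P4) If $n\le3$, $\operatorname{supp}\mu\subset\Omega$ and $D(x)=\operatorname{dist}(x,\Omega^c)$, then $\int D^{-4}d\mu\le J(\mu)$.

*Proof:* Replacing $u$ by its multiples in (8) gives $(\int\Delta u\,d\mu)^2\le4J(\mu)\int u^2d\mu$. The Riesz representation theorem provides $h$, and completing the square gives the value of $J$. The Cauchy–Schwarz inequality gives $(\Delta\Phi)^2\le\Phi\cdot((h^2\mu)*\eta)$, which proves P1).

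In P2), monotonicity is immediate, and scaling follows by using $L^{-2}u(\cdot/L)$. A density $\xi^4$ with $\xi\in C_c^\infty(\Omega)$ has finite $J$. The choice $u=\varepsilon|x|^2$ with small $\varepsilon$ shows that $\Lambda>0$.

If the conclusion of P3) fails, the convex set $\{f\in C(X):f\le\Delta u-u^2-W\text{ for some }u\}$ is disjoint from the open cone of positive functions. The Hahn–Banach theorem then gives a probability measure on $X$ with $J(\mu)\le\int Wd\mu$.

For P4), the function $D^{-2}$ is the maximum of $u_y=|\cdot-y|^{-2}$ over $y\notin\Omega$, and $\Delta u_y=2(4-n)u_y^2\ge2u_y^2$. At each point, the second differences of $D^{-2}$ dominate those of a maximizing $u_y$. Hence $\Delta D^{-2}\ge2D^{-4}$ in $\Omega$ in the sense of distributions. Use mollifications of $D^{-2}$ in (8), apply Jensen's inequality, and let the mollification radius tend to zero. ■

### B. From the Continuum to the Lattice

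The next two lemmas have error terms that do not depend on the network.

*Lemma 3:* Let $r\ge C$, and suppose that every lattice point within distance $r$ of $\operatorname{supp}\mu$ belongs to $\mathcal V$. Then
$$\operatorname{gap}(\mathcal V)\le J(\mu)/b+Cr^{-9/2}.$$

*Proof:* Let $\eta$ be the density proportional to $\exp\{-\sqrt{1+|x|^2}\}$. Put $\ell=r^{9/10}$ and $\varphi=\mu*\eta_\ell$. Then $|\partial^\alpha\varphi|\le C\ell^{-|\alpha|}\varphi$ everywhere for $|\alpha|\le4$. With the multipliers (5), equation (6) gives $r_{ij}=\omega_k\Delta\varphi(j)+O(\ell^{-3}\varphi(j))$. Applying (7) with $\epsilon=C/\ell$ and using $\sum_kq_k\omega_k=1$, we obtain
$$E_j=\frac{(\Delta\varphi(j))^2}{4b\,\varphi(j)}+O(\ell^{-5}\varphi(j)),\qquad M_j=\varphi(j)\big(1+O(\ell^{-1})\big).$$

Now set $m_{ij}=0$ for $i\notin\mathcal V^\circ$. This changes $E_j$ and $M_j$ by $O(\varphi(j))$, and only at nodes whose distance from $\operatorname{supp}\mu$ is at least $r-C$. The total change is $O(e^{-r/(2\ell)})=O(\ell^{-5})$.

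The gradients of $(\Delta\varphi)^2/\varphi$ and $\varphi$ are $O(\ell^{-5}\varphi)$ and $O(\ell^{-1}\varphi)$, respectively. Thus the sums in (4), multiplied by the volume of a lattice cell, equal the corresponding integrals up to $O(\ell^{-5})$ and $O(\ell^{-1})$. Since $\int(\Delta\varphi)^2/\varphi=O(\ell^{-4})$, Lemma 2 gives
$$\operatorname{gap}(\mathcal V)\le\int\frac{(\Delta\varphi)^2}{4b\varphi}+O(\ell^{-5}),$$
and P1) completes the proof. ■

*Lemma 4:* Let $r\ge C$. Suppose that $u$ is smooth, $W$ is continuous, and $\Delta u-u^2\ge W\ge-r^{-4}$ within distance $3r$ of $\mathcal V$. Then the following vector is feasible:
$$\lambda_i=\rho_*-\frac1b\min_{B(i,r)}W+Cr^{-5}.$$

*Proof:* For $i\in\mathcal V$, take $\chi=\xi^4$, where $\xi$ is a smooth cutoff at scale $r$ that equals one on $B(i,2r)$ and is supported in $B(i,3r)$. Integration by parts gives
$$\int u^2\chi\le\int u\Delta\chi+Cr^{n-4}\le\frac12\int u^2\chi+\int\frac{(\Delta\chi)^2}{2\chi}+Cr^{n-4}.$$
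Hence $\int_{B(i,2r)}u^2\le Cr^{n-4}$.

Let $\bar u=u*\eta_r$, with $\eta$ the standard mollifier. The last bound implies $|\partial^\alpha\bar u|\le Cr^{-2-|\alpha|}$ on $B(i,r)$ for $|\alpha|\le4$. By Jensen's inequality, $\Delta\bar u(i)-\bar u(i)^2\ge\min_{B(i,r)}W$. Apply Lemma 1 to $\bar u/b$. All its error terms, including $\Delta_\Gamma\bar u-\Delta\bar u$, are $O(r^{-5})$. ■

Call $\Omega$ *strictly star-shaped* if, about some center, every dilation of $\Omega$ by a factor $s>1$ contains $\overline\Omega$. Every bounded convex open set has this property.

*Theorem 1:* Let $n\ge1$, and let $\Omega$ be nonempty, bounded, open and strictly star-shaped. Then, as $L\to\infty$,
$$\rho(\Gamma\cap L\Omega)=\rho_*-\frac{\Lambda(\Omega)}{b\,L^4}+o(L^{-4}). \tag{9}$$

*Proof:*

*Upper Bound on the Gap:* Fix $\mu$ supported in $\Omega$ and dilate it by $L$. Lemma 3 applies with $r$ a fixed multiple of $L$, so $\limsup L^4\operatorname{gap}\le J(\mu)/b$. Take the infimum over $\mu$.

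*Lower Bound on the Gap:* Fix $s>1$ and $0<\lambda<s^{-4}\Lambda(\Omega)$. Choose a compact neighborhood $X$ of $\overline\Omega$ inside the $s$-dilation of $\Omega$. By P2) and P3), some smooth $u$ satisfies $\Delta u-u^2>\lambda$ on $X$. Apply Lemma 4 to $L^{-2}u(\cdot/L)$, with $W=\lambda L^{-4}$ and $r$ a small fixed multiple of $L$. This gives $\liminf L^4\operatorname{gap}\ge\lambda/b$. Finally, let $\lambda\uparrow s^{-4}\Lambda(\Omega)$ and $s\downarrow1$. ■

For a region described in the original coordinates of $\mathbb Z^n$, the constant in (9) is $\Lambda(\mathbf A^{-1/2}\Omega)/b$.

## V. Convergence Threshold of an Arbitrary Network

A network may have holes as small as one node, for example because a sensor has failed or a variable has been observed. Define
$$d_i=\operatorname{dist}(i,\Gamma\setminus\mathcal V),\qquad R(\mathcal V)=\max_{i\in\mathcal V}d_i.$$
We call $R(\mathcal V)$ the *inradius* of the network.

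### A. The Inradius and the Critical Dimension

For $r\ge2$, let
$$F(r)=\begin{cases}r^{-2},&n\le3,\\ r^{-2}/\log r,&n=4,\\ r^{2-n}+r^{3/2-n},&n\ge5,\end{cases}$$
and put $F(r)=F(2)$ for $r<2$.

*Lemma 5:* If $R\ge\max\{R(\mathcal V),C\}$, then $\lambda_i=\rho_*-cF(d_i)^2-cF(R)R^{-2}$ is feasible.

*Proof:* First, we construct a function that describes the effect of one missing node. For $r=|x|>2$, the Laplacian of $F(|x|)$ in the three cases is
$$2(4-n)r^{-4},\qquad2r^{-4}\big(\log^{-2}r+\log^{-3}r\big),\qquad\tfrac12\big(n-\tfrac32\big)r^{-n-1/2}.$$
Each expression is at least $cF(r)^2$ and, for large $r$, dominates the discretization error $O(r^{-4}F(r))$. Thus $\Delta_\Gamma F\ge cF^2$ outside a finite set.

Let $g(x)$ be the graph distance from the origin in the full lattice, and choose $g_0$ so that this finite set lies in $\{g\le g_0\}$. Put $\psi=C_1C_2^{-g}$ on $\{g\le g_0\}$ and $\psi=0$ elsewhere. Every point with $1\le g\le g_0$ has a neighbor at which $\psi$ is $C_2$ times larger. For large $C_2$, it follows that $\Delta_\Gamma\psi\ge\psi$ on $\Gamma\setminus\{0\}$. Taking $C_1$ large, the function $U=F(|\cdot|)+\psi$ satisfies
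$$\Delta_\Gamma U\ge cU^2\quad\text{on }\Gamma\setminus\{0\}.$$

Next, define
$$U_R(x)=U(x)+\frac{F(R)}{10R^2}\min\{|x|,2R\}^2,\qquad u=\varepsilon\sup_{y\in\Gamma\setminus\mathcal V}U_R(\cdot-y).$$
Uniformly in $R$, the function $U_R$ is bounded and satisfies $U_R(x+k)\le CU_R(x)$ for $k\in\mathcal K$. Hence $|u|_i\le Cu(i)$.

Fix $i\in\mathcal V$. A nearest missing node $y$ gives $U_R(i-y)\ge F(d_i)\ge F(R)$. If $|i-y|\ge3R/2$, then $U_R(i-y)\le(\frac49+\frac25)F(R)<F(R)$. So the supremum at $i$ is attained by some $y$ with $0<|i-y|<3R/2$. At such a point $U_R\le CU$, and $\Delta_\Gamma|x|^2=2n$ gives
$$\Delta_\Gamma u(i)\ge\varepsilon\Delta_\Gamma U_R(i-y)\ge c\varepsilon\left(U_R(i-y)^2+F(R)R^{-2}\right).$$
The remaining terms in Lemma 1 are $O(\varepsilon^2U_R(i-y)^2)$. A small fixed $\varepsilon$ proves the claim. ■

*Theorem 2:* Every network with $R=R(\mathcal V)\ge C$ satisfies
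$$c\,f_n(R)\le\operatorname{gap}(\mathcal V)\le CR^{-4},\qquad f_n(R)=\begin{cases}R^{-4},&n\le3,\\R^{-4}/\log R,&n=4,\\R^{-n},&n\ge5.\end{cases} \tag{10}$$
In every dimension, each of the two bounds is attained up to a constant factor by networks of arbitrarily large inradius.

*Proof:* The lower bound follows from Lemma 5. For the upper bound, choose $i$ with $d_i=R$. Apply Lemma 3 with $r=R/2$ and a measure supported in $B(i,R/4)$ that has $J(\mu)\le CR^{-4}$. Boxes attain this bound by Theorem 1, which also settles sharpness for $n\le3$.

For $n\ge4$, take the image in $\Gamma$ of $\{1,\ldots,L\}^n\setminus Q\mathbb Z^n$. Its inradius is of order $Q$. For each large $Q$, we take $L$ so large that the outer boundary contributes negligibly to (4). Multipliers are always set to zero for $i\notin\mathcal V^\circ$.

If $n\ge5$, use (5) with $\varphi=1$. Then $E_j=0$ except near holes and near the outer boundary. Each hole contributes $O(1)$ to $\sum_jE_j$, while each period cell contributes order $Q^n$ to $\sum_iM_i$. Hence $\operatorname{gap}\le CQ^{-n}$.

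If $n=4$, let $d(x)$ be the distance to the lattice of holes, and choose $c_0$ so that the balls of radius $2c_0Q$ around the holes are disjoint. Let $\xi$ be smooth and nondecreasing, equal to the identity near zero and constant beyond $c_0$. Use (5) with
$$\varphi=\log^2\big(Q\,\xi(d/Q)\big),$$
and set $m_{ij}=0$ also when $d(i)$ is below a large constant $d_0$. The nodes with $d\le d_0+C$ contribute $O(1)$ per hole. For $d_0+C<d\le2c_0Q$, we have $\varphi\asymp\log^2d$ and $\Delta_\Gamma\varphi=O(d^{-2}\log d)$, so (6) and (7) give $E_j=O(d^{-4})$. Farther from the holes, $E_j=0$. Each period cell therefore contributes $O(\log Q)$ to $\sum_jE_j$ and order $Q^4\log^2Q$ to $\sum_iM_i$. Hence $\operatorname{gap}\le CQ^{-4}/\log Q$. ■

### B. Exact Asymptotics in Dimensions at Most Three

Let $\Omega_{\mathcal V}$ be the interior of the union of the closed cells $i+\mathbf A^{-1/2}[-\frac12,\frac12]^n$, $i\in\mathcal V$. Lemma 3 requires a measure that stays away from the boundary of this possibly irregular set. The next lemma provides one.

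*Lemma 6:* For all $\varepsilon,B>0$, there is $\delta\in(0,1)$ with the following property. Let $D$ be the distance to any nonempty closed subset of $\mathbb R^n$. If
$$J(\mu)\le B,\qquad\int(D+\delta)^{-4}d\mu\le B,$$
then some $\mu'$ supported in $\{D\ge\delta\}$ satisfies $J(\mu')\le J(\mu)+\varepsilon$.

*Proof:* See Appendix A. ■

*Theorem 3:* Let $n\le3$. Uniformly over all networks, as $R(\mathcal V)\to\infty$,
$$\operatorname{gap}(\mathcal V)=(1+o(1))\,\frac{\Lambda(\Omega_{\mathcal V})}b. \tag{11}$$

*Proof:* Write $R=R(\mathcal V)$, $\Lambda=\Lambda(\Omega_{\mathcal V})$ and $D=\operatorname{dist}(\cdot,\Omega_{\mathcal V}^c)$. Then $|D(i)-d_i|\le C$ on $\mathcal V$, and $\max D=R+O(1)$. By P2) and P4),
$$cR^{-4}\le\Lambda\le C_0R^{-4}$$
for a constant $C_0$. Fix a small $\varepsilon>0$, and take $\delta$ from Lemma 6 with $B=(C_0+1)/\varepsilon$. We use that lemma with lengths measured in units of $R$, and put $r=\delta R/2$.

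*Upper Bound on the Gap:* Choose $\mu$ supported in $\Omega_{\mathcal V}$ with $J(\mu)\le\Lambda+\varepsilon R^{-4}$. By P4), Lemma 6 applies. It gives $\mu'$ supported in $\{D\ge\delta R\}$ with $J(\mu')\le\Lambda+2\varepsilon R^{-4}$. Lemma 3 then yields
$$\operatorname{gap}(\mathcal V)\le(\Lambda+2\varepsilon R^{-4})/b+Cr^{-9/2}.$$

*Lower Bound on the Gap:* Put
$$W=\Lambda-2\varepsilon R^{-4}-\varepsilon(D+\delta R)^{-4}\ge-r^{-4}.$$
Every $\mu$ satisfies $J(\mu)>\int Wd\mu$. Otherwise, since $J\ge0$, both hypotheses of Lemma 6 would hold. That lemma would give a measure supported in $\Omega_{\mathcal V}$ with $J\le\Lambda-\varepsilon R^{-4}$, contradicting (8).

By P3), some smooth $u$ satisfies $\Delta u-u^2>W$ within distance $3r$ of $\mathcal V$. For large $R$, we have $D+\delta R\ge d_i$ on $B(i,r)$. Lemmas 4 and 5 now give two feasible vectors,
$$\lambda_i=\rho_*-\frac{\Lambda-2\varepsilon R^{-4}-\varepsilon d_i^{-4}}b+Cr^{-5},\qquad\lambda_i'=\rho_*-c_1d_i^{-4},$$
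where $c_1>0$ is a constant. Take their convex combination with weight $\varepsilon/(bc_1)$ on $\lambda'$. Its total coefficient of $d_i^{-4}$ is nonpositive, so
$$\operatorname{gap}(\mathcal V)\ge\left(1-\frac\varepsilon{bc_1}\right)\frac{\Lambda-2\varepsilon R^{-4}}b-Cr^{-5}.$$
Since $\delta$ does not depend on $\mathcal V$, letting $R\to\infty$ and then $\varepsilon\to0$ proves (11) uniformly. ■

### C. The Network With the Lowest Threshold

The shape constant satisfies an inequality of Faber–Krahn type.

*Lemma 7:* Let $n\ge1$, and let $\Omega^*$ be an open ball with the same volume as the bounded open set $\Omega$. For every $0<\lambda<\Lambda(\Omega^*)$, the equation $\Delta u=u^2+\lambda$ has a smooth solution in $\Omega$. Consequently, $\Lambda(\Omega)\ge\Lambda(\Omega^*)$.

*Proof:* See Appendix B. ■

*Theorem 4:* Let $n\le3$, and let $\mathbb B$ be the open unit ball. As $N\to\infty$,
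$$\min_{|\mathcal V|=N}\operatorname{gap}(\mathcal V)=(1+o(1))\,\frac{\Lambda(\mathbb B)}b\left(\frac{\operatorname{vol}(\mathbb B)\sqrt{\det\mathbf A}}N\right)^{4/n}. \tag{12}$$
The minimum is asymptotically attained by balls in $\Gamma$, which are ellipsoids in the original coordinates.

*Proof:* Along a sequence of networks with bounded inradius, the gap stays bounded away from zero by Lemma 5. Along a sequence whose inradius tends to infinity, Theorem 3 applies, and $\operatorname{vol}(\Omega_{\mathcal V})=N/\sqrt{\det\mathbf A}$. Lemma 7 and P2) then give the lower bound in (12).

For the upper bound, take a lattice ball with $N-o(N)$ nodes and apply Theorem 1. Adding the remaining nodes cannot increase the gap. ■

## VI. Relationship With Bounds Based on the Computation Tree

By [3, Theorem 6], or by [4, Theorem 1.1], $\rho(\mathcal V)$ is the spectral radius of the weighted universal covering tree, maximized over connected components. Theorems 1–4 therefore also give the asymptotics of this spectral radius.

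For comparison, take unit weights and $d=|\mathcal K|$. Hoory's bound $\rho\ge2\sqrt{\bar d-1}$ [7], where $\bar d$ is the average degree, gives $\operatorname{gap}=O(L^{-1})$ for a grid of side $L$. Restricting the computation tree to a ball that does not meet the boundary, in the manner of [8], gives $\operatorname{gap}=O(R^{-2})$. Both estimates are one-sided, and Theorem 2 shows that neither has the correct order.

*Remark 1:* The exponent has a probabilistic explanation, which is not used in the proofs. A long closed walk of length $t$ on the computation tree typically reaches depth $t^{1/2}$. Its projection to the lattice resembles a tree-indexed random walk, whose spatial extent is $t^{1/4}$ [12]. The connection between such processes and $\Delta u=u^2$ is classical [13]. So is the role of dimension four, from which isolated singularities of this equation become removable [14]. The hitting behavior of tree-indexed walks changes in the same dimension [15].

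## VII. Numerical Examples

The values below are evaluations of the preceding formulas, in the original lattice coordinates.

First, consider the shape constant of an interval. A solution of $u''=u^2+\lambda$ on an interval shows that its shape constant is at least $\lambda$, and Lemma 7 gives the converse for smaller $\lambda$. By scaling, $\Lambda_1\triangleq\Lambda((0,1))$ is therefore the fourth power of the longest existence interval for $u''=u^2+1$. Every maximal solution has a minimum value $a$, and its existence interval has length
$$\sqrt6\int_0^\infty\frac{ds}{\sqrt{s(s^2+3as+3a^2+3)}}=\frac{2\sqrt6\,\mathrm K(z)}{(3a^2+3)^{1/4}},\qquad z=\frac12-\frac{3a}{4\sqrt{3a^2+3}}.$$
Here $\mathrm K(z)=\int_0^{\pi/2}(1-z\sin^2t)^{-1/2}dt$. Eliminating $a$ gives
$$\Lambda_1=64\max_{0<z<1}\mathrm K(z)^4\big(16z(1-z)-1\big)\approx2804,$$
with the maximum near $z=0.71$.

*Banded Toeplitz Model:* Let $\mathcal V=\{1,\ldots,N\}$ and $p_{i,i\pm1}=p_{i,i\pm2}=\zeta$. Since $2\cos t+2\cos2t\ge-9/4$, the model is positive definite for all $\zeta<4/9$. Here $\rho_*=2\sqrt3$, $b=3\sqrt3/16$ and $\mathbf A=15/8$. Theorem 1 gives
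$$\zeta_c=\frac1{2\sqrt3}\left(1+\frac{25\Lambda_1}{8N^4}+o(N^{-4})\right).$$

*Square Grid:* For the $L\times L$ grid with unit nearest-neighbor weights, $\rho_*$ and $b$ are unchanged and $\mathbf A=\frac38\mathbf I$. Hence
$$\zeta_c=\frac1{2\sqrt3}\left(1+\frac{\Lambda((0,1)^2)}{8L^4}+o(L^{-4})\right).$$
Test functions of one variable and product measures in (8) show that $\Lambda_1\le\Lambda((0,1)^2)\le2\Lambda_1$. By contrast, the walk-summability threshold of [2] is $1/(4\cos\frac\pi{L+1})$, whose correction has order $L^{-2}$. If every unit square has an odd number of negative couplings, the model is positive definite for $\zeta<1/(2\sqrt2)$, which includes $\zeta_c$ for large $L$.

*Missing Nodes:* By Theorem 2, removing the sublattice $Q\mathbb Z^2$ from a much larger planar network raises the threshold by order $Q^{-4}$. This is the same order as cutting the network into disconnected blocks of side $Q$. Suppose instead that each node of a box of side $L$ fails independently with a fixed probability in $(0,1)$. With probability tending to one, the inradius has order $(\log L)^{1/n}$. For $n\le3$, the threshold then exceeds $1/\rho_*$ by order $(\log L)^{-4/n}$.

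## VIII. Conclusion

For lattice models with translation-invariant coupling magnitudes, the variance convergence threshold of a strictly star-shaped region was shown to approach its bulk value at rate $L^{-4}$, with a coefficient given by a variational problem. In dimensions at most three, the asymptotic formula covers every network of large inradius, and ellipsoids asymptotically have the lowest threshold. In higher dimensions, the inradius no longer determines the order of the shift, and the sharp extreme orders were found. An exact asymptotic formula for arbitrary networks in those dimensions is not obtained here.

## Appendix A
## Proof of Lemma 6

Let $\eta$ be the standard mollifier and $\varphi=\mu*\eta_\delta$. We first prove
$$\int\frac{|\nabla\varphi|^4}{\varphi^3}\le C\int\frac{(\Delta\varphi)^2}\varphi, \tag{13}$$
with $C$ depending only on $n$. This is an interpolation inequality of Bernis type, cf. [16].

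The mollifier satisfies $|\partial^\alpha\eta|\le C\eta^{9/10}$ for $|\alpha|\le3$. By Jensen's inequality, so does $\varphi$, with a constant depending on $\delta$. Hence the vector fields
$$\frac{|\nabla\varphi|^2\nabla\varphi}{\varphi^2},\qquad\frac{\nabla^2\varphi\,\nabla\varphi-\Delta\varphi\,\nabla\varphi}{\varphi},$$
extended by zero, are $C^1$ and compactly supported. Put
$$G=\frac{|\nabla\varphi|^2}{\varphi^{3/2}},\qquad\mathbf H=\frac{\nabla^2\varphi}{\sqrt\varphi},\qquad T=\operatorname{tr}\mathbf H,\qquad e=\frac{\nabla\varphi}{|\nabla\varphi|}.$$
Integrating the divergences of the two fields, and using the Frobenius norm for $\mathbf H$, gives
$$\int(e^T\mathbf He)\,G=\int G^2-\frac12\int TG,\qquad\int|\mathbf H|^2=\int T^2+\int G^2-\frac32\int TG.$$
Write $\|\cdot\|$ for the $L^2$ norm. The second identity implies $\|\mathbf H\|\le\|T\|+\|G\|$. Separating the trace of $\mathbf H$ gives $e^T\mathbf He\le T/n+\sqrt{1-1/n}\,|\mathbf H|$. The first identity therefore yields
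$$\|G\|\le\left(\tfrac12+\tfrac1n\right)\|T\|+\sqrt{1-1/n}\,\big(\|T\|+\|G\|\big),$$
which proves (13).

Next, consider the scales $s=8^j\delta\le\sqrt\delta$ with $j\ge1$. Their number $\nu$ tends to infinity as $\delta\to0$. The shells $\{s\le D<8s\}$ are disjoint, so the hypothesis gives one such scale with
$$\mu\{s\le D<8s\}\le CBs^4/\nu.$$
Let $\xi$ be the indicator of $\{D\ge4s\}$ convolved with $\eta_s$, and put $\chi=\xi^4$. Then $\chi=0$ on $\{D\le3s\}$ and $\chi=1$ on $\{D\ge5s\}$. Moreover, $|\nabla\chi|\le C\sqrt\chi/s$ and $|\Delta\chi|\le C\sqrt\chi/s^2$.

On the transition region $Y=\{3s\le D\le5s\}$, we have $\int_Y\varphi\le CBs^4/\nu$. By the Cauchy–Schwarz inequality, (13) and P1),
$$\int_Y\frac{|\nabla\varphi|^2}\varphi\le\left(\int\frac{|\nabla\varphi|^4}{\varphi^3}\right)^{1/2}\left(\int_Y\varphi\right)^{1/2}\le CBs^2\nu^{-1/2}.$$
Expanding $\Delta(\chi\varphi)$ now gives
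$$\left\|\frac{\Delta(\chi\varphi)}{\sqrt{\chi\varphi}}\right\|\le2\sqrt{J(\mu)}+C\sqrt B\,\nu^{-1/4}.$$
The mass removed by $\chi$ is at most $\mu\{D\le6s\}\le B(7s)^4\le CB\delta^2$. For sufficiently small $\delta$, depending only on $\varepsilon$, $B$ and $n$, the density $\chi\varphi/\int\chi\varphi$ has the required properties. ■

## Appendix B
## Proof of Lemma 7

We use the Brascamp–Lieb–Luttinger inequality [17]. It states that, for nonnegative measurable functions $f_j$ on $\mathbb R^n$ and real coefficients $c_{jl}$, the integral
$$\int\prod_jf_j\Big(\sum_lc_{jl}x_l\Big)\,dx_1\cdots dx_m$$
does not decrease when each $f_j$ is replaced by its symmetric decreasing rearrangement. Its application to Brownian confinement follows Luttinger [18].

Center $\Omega^*$ at the origin. By P2), $\lambda$ is smaller than the shape constant of a slightly larger ball. By P3), some smooth $u$ satisfies $\Delta u-u^2>\lambda$ on $\overline{\Omega^*}$. Choose $M>0$ with $M\ge u$ there. Then $y=M-u\ge0$ satisfies
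$$(2M-\Delta)y\ge y^2+M^2+\lambda.$$
Let $\mathcal G_\Omega$ be the Dirichlet inverse of $2M-\Delta$ on $\Omega$, and define
$$y_0^\Omega=0,\qquad y_{t+1}^\Omega=\mathcal G_\Omega\big((y_t^\Omega)^2+M^2+\lambda\big).$$
This sequence is nondecreasing. On the ball, the maximum principle gives $y_t^{\Omega^*}\le y$ for every $t$.

We claim that $y_t^\Omega(x)\le y_t^{\Omega^*}(0)$ for all $x\in\Omega$. Expand the recursion, and write each $\mathcal G_\Omega$ as the time integral of the killed heat kernel against $e^{-2Ms}$. Then $y_t^\Omega(x)$ is a positive mixture of probabilities that Brownian motion along a finite tree, started at $x$, remains in $\Omega$. The weights of the mixture do not depend on $\Omega$ or $x$.

Checking confinement only at finitely many dyadic times on each branch increases these probabilities. Each resulting integral is a product of Gaussian kernels and indicators of $\Omega-x$. By the rearrangement inequality, it is at most the corresponding integral for $\Omega^*$, started at the origin. Refining the dyadic times proves the claim, because a Brownian path that touches the boundary of a ball almost surely leaves its closure immediately.

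Thus $y_t^\Omega$ increases to a bounded function $y^\Omega$ satisfying $(2M-\Delta)y^\Omega=(y^\Omega)^2+M^2+\lambda$ in $\Omega$. Interior elliptic regularity makes it smooth, and $M-y^\Omega$ solves $\Delta u=u^2+\lambda$. For any $\mu$ supported in $\Omega$, multiply this solution by a cutoff equal to one near $\operatorname{supp}\mu$ and insert it in (8). This gives $J(\mu)\ge\lambda$, and hence $\Lambda(\Omega)\ge\Lambda(\Omega^*)$. ■
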